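# Sparse Augmentation and the Reach of Damping in Projected Saddle Flows for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much augmentation a projected saddle flow needs, and where. We consider convex programs with Lipschitz gradients, a KKT point, dualized inequality constraints and a primal projection onto a box. The data are fixed, and the time constants of the flow are drawn at random from $[1,2]$. Suppose that, in the graph of active variables and constraints, every non-isolated variable is within $r$ edges of an augmented constraint or of a variable with strongly convex cost. Then almost surely all trajectories converge. Under an error bound, which holds for linear and convex quadratic programs, convergence is exponential on bounded sets. With high probability the decay time is at most a polynomial factor times $(7\Delta\chi)^{16\Delta(r+1)}$, where $\Delta$ is the maximum degree and $\chi$ measures the conditioning of the active Jacobian. For $\chi\ge\max\{\Delta,144\}$, a family of linear programs shows that this exponent is optimal up to a constant factor, for all time constants in $[1,2]$. The exponential factor disappears if the augmentation is replaced by one scalar filter state coupled to a random direction.

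## 1. Introduction

The saddle flow of Arrow, Hurwicz and Uzawa (1958) is a standard model for distributed optimization and for controllers that steer a plant to an optimal steady state. Without strict convexity it may oscillate forever. Hauswirth, Ortmann, Bolognani and Dörfler (2020) traced these oscillations to a linear Hamiltonian system on the set where no dissipation occurs. Assuming strict complementarity and no primal projection, they proved that a one-sided quadratic penalty on every constraint removes them.

Augmenting a constraint adds a proportional feedback path to every variable that enters it. One would therefore like to augment few constraints, or to rely on the few agents whose costs are strongly convex. We call such constraints and agents *dampers*. This paper determines how far the effect of a damper reaches in the worst case.

We treat convex programs with Lipschitz gradients and a primal projection onto a box, and we draw the time constants independently from $[1,2]$. A KKT point must exist, but we need neither uniqueness, nor strict complementarity, nor a rank condition. The rates require an error bound. The contributions are the following.

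- **Reach of damping (Theorem 2).** If every non-isolated active variable is within $r$ edges of a damper, the flow converges almost surely. With high probability, its decay time is at most a polynomial in the size and conditioning of the problem times $(7\Delta\chi)^{16\Delta(r+1)}$. On a well-conditioned network of bounded degree and logarithmic diameter, one augmented active constraint thus gives polynomial decay time.
- **A single filter (Theorem 3).** One additional scalar state, coupled to a random direction, gives polynomial decay time on every graph. No constraint is augmented, and the active set need not be known.
- **Sharpness (Theorem 4).** Some linear programs need time $\frac14\chi^{(\Delta-1)(r+1)/8}$ for every choice of time constants in $[1,2]$. So the degree belongs in the exponent along with the distance. Convergence can be exponentially slow even if the augmented constraint involves every variable.

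The proof has two new steps. The first shows that, on long time intervals, the nonlinear projected flow follows one fixed linear Hamiltonian system, with errors that do not depend on complementarity margins. The second is a lower bound on the amplitude of every oscillation mode at every node of its component. It uses tools from the theory of random operators: spectral averaging (Wegner, 1981; Simon and Wolff, 1986), the estimate of Minami (1996), and fractional moments (Aizenman and Molchanov, 1993). These tools usually serve to prove that modes decay in space, whereas we need a limit on that decay. Our use of a leading coefficient for this purpose is in the spirit of Herman (1983).

The closest earlier results are as follows. Holding and Lestas (2021) show that the limit trajectories of projected saddle flows solve a linear equation, and You and Mallada (2021) give observability-type convergence certificates. Both papers also use auxiliary variables for damping, and our filter is a rank-one instance of that construction. Qu and Li (2019) and Tang, Qu and Li (2020) prove exponential rates with strong convexity in all variables.

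Wang and Chizat (2023) observed that partial curvature generically gives local convergence in unconstrained games, and they estimate the rate for weak curvature and rotation-invariant random coupling. Anagnostides and Sandholm (2024) obtain polynomial rates for optimistic and extragradient methods on randomly perturbed matrix games. In both works the data are random, which destroys sparsity, while here they are arbitrary. That connectivity yields observability for generic parameters is familiar from Lin (1974), and Theorem 2 can be read as a quantitative, nonlinear statement of this kind. Exponentially slow relaxation is known for disordered harmonic lattices (Becker and Menegaki, 2022). To our knowledge, no earlier work bounds the rate of a saddle flow on a general network in terms of the location of its dampers.

Sections 2 and 3 contain notation and the problem. Section 4 reviews stability, and Section 5 describes motions with little dissipation. Section 6 proves the upper bounds, Section 7 gives the matching examples, and Section 8 concludes.

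## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_T^2:=v^*Tv$, and $v^+:=\max\{0,v\}$ componentwise. For $g:\mathbb R^n\to\mathbb R^m$, the $n\times m$ matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. Index sets as subscripts select components, and subvectors are padded with zeros where needed. The projection onto a closed convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$. The letter $c$ denotes universal constants that may change from line to line.

### 2.2 Projected Dynamical Systems

A *box* $\mathcal Z$ is a product of closed intervals of positive, possibly infinite, length. Its normal cone at $z$ is
$$\mathcal N_z=\{\eta\mid \eta_j(z_j-z_j')\ge0\text{ for all }j\text{ and all }z'\in\mathcal Z\}.$$
The projection of $v$ onto the tangent cone at $z$ is denoted by $[v]_{\mathcal Z}^z$. It satisfies $v-[v]^z_{\mathcal Z}\in\mathcal N_z$. For a positive diagonal matrix $T$, consider
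$$T\dot z=[F(z)]_{\mathcal Z}^z=F(z)-\eta,\qquad \eta\in\mathcal N_z. \tag{1}$$
Trajectories are absolutely continuous curves in $\mathcal Z$ that satisfy (1) almost everywhere.

**Lemma 1.** *Let $F$ be locally Lipschitz. Suppose that some $z^\star$ satisfies $\langle z-z^\star,[F(z)]^z_{\mathcal Z}\rangle\le0$ for all $z\in\mathcal Z$. Then (1) has a unique complete trajectory from every point of $\mathcal Z$.*

This is Theorem 1 of Hauswirth et al. (2020) in the coordinates $T^{1/2}z$, in which the domain is again a box.

**Lemma 2** (Nesterov, 2004, Thm 2.1.5)**.** *If $f:\mathbb R^n\to\mathbb R$ is convex with $\ell$-Lipschitz gradient, then for all $x,y$*
$$\|\nabla f(y)-\nabla f(x)\|^2\le2\ell\,\big(f(y)-f(x)-\nabla f(x)^\top(y-x)\big).$$

## 3. Problem Formulation

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\mathcal X. \tag{2}$$
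The following assumption is in force throughout.

**Assumption 1.** The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex with Lipschitz gradients, $\mathcal X$ is a box, and (2) has a KKT pair $(x^\star,\mu^\star)$.

KKT pairs are called *solutions*. They form a closed convex set $\mathcal Z^\star$. Slater's condition is not required, so affine equalities can be written as two inequalities.

We augment only the constraints in a set $\mathcal S$, with weight $\rho\in(0,1]$:
$$L(x,\mu):=f(x)+\mu^\top g(x)+\tfrac\rho2\|g_{\mathcal S}(x)^+\|^2 .$$
The *projected saddle flow* is (1) with
$$z=(x,\mu),\qquad \mathcal Z=\mathcal X\times\mathbb R^m_{\ge0},\qquad F=(-\nabla_xL,\nabla_\mu L),$$
and with time constants $T_1,\dots,T_N\in[1,2]$, where $N:=n+m$. Its equilibria are the solutions. Since $L$ is convex-concave,
$$\langle z-z',F(z)-F(z')\rangle\le0\qquad\text{for } z,z'\in\mathcal Z. \tag{3}$$
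Any curvature of the cost is recorded by a matrix $C$, possibly zero, such that $\|C\|\le1$ and
$$\langle x-x',\nabla f(x)-\nabla f(x')\rangle\ge\rho\|C(x-x')\|^2\qquad\text{for }x,x'\in\mathcal X. \tag{4}$$

We call the $N$ variables and constraints *nodes*. Node $j$ is *active* if $F_j(z^\star)=0$ for all solutions $z^\star$, and $\mathcal A$ is the set of active nodes. Thus an active constraint is tight at every solution, and an active variable has zero reduced cost at every solution. The set $\mathcal A$ does not depend on $\mathcal S$ or $T$.

**Lemma 3.** *If $j\notin\mathcal A$, then $z_j^\star$ is an endpoint of the $j$-th interval of $\mathcal Z$ for every solution $z^\star$. If $i$ is an active constraint, then $\nabla g_i(x^\star)$ is the same for all solutions.*

*Proof.* Let $z'$ be a solution with $F_j(z')\ne0$. Since $F(z')\in\mathcal N_{z'}$, the value $z'_j$ is an endpoint. For any solution $z^\star$, (3) gives
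$$\langle z^\star-z',F(z')\rangle\ge\langle z^\star-z',F(z^\star)\rangle\ge0.$$
Each summand on the left is nonpositive, so all of them vanish and $z^\star_j=z_j'$.

An active $g_i$ vanishes on the segment between any two optimizers. Lemma 2 then shows that its gradients at these optimizers agree. ∎

**Definition 1.** Let $A$ be the submatrix of $\nabla g(x^\star)$ given by the active variables and constraints. The *active graph* joins variable $j$ to constraint $i$ when $A_{ji}\ne0$. Let $\Delta\ge1$ bound its degrees, and let $\chi\ge1$ be such that

(a) the nonzero singular values of $A$ lie in $[1/\chi,\chi]$, and

(b) the nonzero entries of $A$ have modulus at least $1/\chi$.

**Definition 2.** Let (4) hold with $Cx=x_{\mathcal J}$ for a possibly empty set $\mathcal J$ of variables. The active nodes in $\mathcal S\cup\mathcal J$ are the *dampers*. The *damping radius* $r$ is the largest distance in the active graph from a non-isolated variable to its nearest damper. It is zero if there is no such variable.

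Rates are stated on bounded sets. Fix a solution $z^\circ$ and any $R>0$, and let $\mathcal R:=\{z\in\mathcal Z\mid\|z-z^\circ\|\le4R\}$. Choose $\ell\ge1$ so that:

- $F$ is $\ell$-Lipschitz on $\mathcal R$;
- for $(x,\mu)\in\mathcal R$, we have $\|\nabla g(x)\|\le\ell$, and $\nabla f$ and $\nabla g(\cdot)\mu$ are $\ell$-Lipschitz on $\mathbb R^n$;
- every side of $\mathcal X$ has length at least $2R/\ell$.

Such an $\ell$ always exists. Let $h(z):=\Pi_{\mathcal Z}(z+F(z))-z$ be the KKT residual, which vanishes exactly on $\mathcal Z^\star$.

**Assumption 2 (Error bound).** There is $\kappa\ge1$ such that $\operatorname{dist}(z,\mathcal Z^\star)\le\kappa\|h(z)\|$ for all $z\in\mathcal R$.

*Remark 1.* For linear and convex quadratic programs $h$ is piecewise affine, so Assumption 2 holds for every $R$ (Robinson, 1981). Since $\|g(x)^+\|\le\|h(z)\|$, changing $\mathcal S$ changes $\kappa$ by at most a factor $1+\ell$. The assumption does not prevent oscillations. It excludes costs like $x^4$, for which even the gradient flow has no exponential rate.

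**Definition 3.** The flow has *decay time* $\tau$ if every trajectory with $\|z(0)-z^\circ\|\le R$ satisfies
$$\operatorname{dist}(z(t),\mathcal Z^\star)\le3\cdot2^{-t/\tau}\operatorname{dist}(z(0),\mathcal Z^\star)\qquad\text{for all } t\ge0 .$$

## 4. Stability of Projected Saddle Flows

The two estimates in this section are quantitative forms of known facts, and their proofs are in the appendix. The first uses the decomposition of the dissipation in Hauswirth et al. (2020).

**Proposition 1.** *Let $z^\star$ be a solution, $z\in\mathcal Z$ and $\eta\in\mathcal N_z$. Put $\zeta:=z-z^\star$, $\xi:=x-x^\star$ and $P:=\langle\zeta,\eta-F(z)\rangle$. Then*
$$P\ge\rho\|C\xi\|^2+\rho\|g_{\mathcal S}(x)^+\|^2+\sum_j\eta_j\zeta_j,$$
*and every $\eta_j\zeta_j$ is nonnegative. If $z\in\mathcal R$, then the vector*
$$p:=\nabla f(x)-\nabla f(x^\star)+(\nabla g(x)-\nabla g(x^\star))\mu+\rho\nabla g_{\mathcal S}(x)g_{\mathcal S}(x)^+$$
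*satisfies $\|p\|\le2\ell\sqrt P$.*

Hence Lemma 1 applies, and $\frac{d}{dt}\frac12\|z-z^\star\|_T^2=-P\le0$ along trajectories. In particular,
$$\|z(t)-z^\star\|\le\sqrt2\,\|z(s)-z^\star\|\qquad\text{for } t\ge s,\ z^\star\in\mathcal Z^\star. \tag{5}$$
Call a trajectory *admissible* if it stays within $\sqrt2R$ of $z^\circ$. The trajectories in Definition 3 and their time shifts are admissible.

The second estimate expresses the classical convergence of time averages (Nemirovski and Yudin, 1978).

**Lemma 4.** *Let $z$ be admissible, let $D:=\operatorname{dist}(z(0),\mathcal Z^\star)$, and let $\bar z$ be the average of $z$ over $[0,\theta]$. Then $\|h(\bar z)\|\le9\ell D/\sqrt\theta$.*

## 5. Characterization of Low-Dissipation Motion

On a long interval the average dissipation is small. This alone does not control the projection forces, since a bound that passes through the solution dissipates nothing. We use instead that such a force has one sign, so it is small on average whenever its mean is small.

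For vectors on the active nodes, define
$$K:=\begin{bmatrix}0&-A\\A^\top&0\end{bmatrix},\qquad O\xi:=\big(C\xi,\ (A^\top\xi)_{\mathcal S\cap\mathcal A}\big).$$
Note that $\|O\|\le2\ell$. We also write $T$ for its restriction to the active nodes, and $\operatorname{av}$ for the average over $[0,\theta]$.

**Proposition 2.** *In the setting of Lemma 4, let $\theta\ge1$ and let $z^\star$ be the solution nearest to $\bar z$. Put $\zeta:=z-z^\star$, $\xi:=x-x^\star$ and $\epsilon:=\|\bar z-z^\star\|+D/\sqrt\theta$. Then $\|\zeta(t)\|_T^2\le12D^2$ for all $t$, and*
$$T\dot\zeta_{\mathcal A}=K\zeta_{\mathcal A}+b(t),\qquad \operatorname{av}\big(\|b\|+\|O\xi_{\mathcal A}\|+\|\zeta_{\mathcal A^c}\|\big)\le50\,\ell\sqrt{N/\rho}\;\epsilon .$$

*Proof.* Let $z^1$ be the solution nearest to $z(0)$. By (5), $\|\bar z-z^1\|\le\sqrt2D$. Projection onto $\mathcal Z^\star$ is nonexpansive, so $\|z^\star-z^1\|\le\sqrt2D$ and $z^\star\in\mathcal R$. Thus $\|\zeta(0)\|^2\le6D^2$, which gives the first claim and
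$$\operatorname{av}P\le6D^2/\theta,\qquad \operatorname{av}\sqrt P\le\tfrac52\epsilon,\qquad\operatorname{av}\|p\|\le5\ell\epsilon. \tag{6}$$

First, consider the inactive nodes. By Lemma 3, $\zeta_j$ does not change sign for $j\notin\mathcal A$. Therefore
$$\operatorname{av}\|\zeta_{\mathcal A^c}\|\le\sum_{j\notin\mathcal A}|\operatorname{av}\zeta_j|\le\sqrt N\epsilon. \tag{7}$$

Second, let $G:=\nabla g(x^\star)$, and define $\hat K$ like $K$ with $G$ in place of $A$. The flow reads
$$T\dot\zeta=F(z^\star)+\hat K\zeta-(p,0)+q,\qquad q:=\big(0,\ g(x)-g(x^\star)-G^\top\xi\big)-\eta .$$
We have $F_{\mathcal A}(z^\star)=0$ and $\|\operatorname{av}\hat K\zeta\|\le\ell\epsilon$. Also $\|\operatorname{av}T\dot\zeta\|\le2(1+\sqrt2)D/\theta\le5\epsilon$. Averaging the equation therefore gives $\|\operatorname{av}q_{\mathcal A}\|\le11\ell\epsilon$.

If $j$ is a constraint, then $q_j\ge0$. If $j$ is a variable with at most one finite bound, then $q_j=-\eta_j$ also has one sign. In both cases $\operatorname{av}|q_j|=|\operatorname{av}q_j|$.

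If variable $j$ has two finite bounds, one of them is at distance at least $R/\ell$ from $x_j^\star$. At that bound $|\eta_j|\le(\ell/R)\eta_j\zeta_j$, and so
$$\operatorname{av}|q_j|\le|\operatorname{av}q_j|+(2\ell/R)\operatorname{av}(\eta_j\zeta_j).$$
By (6) and $D\le\sqrt2R$, the last terms sum to at most $17\ell\epsilon$. Hence $\operatorname{av}\|q_{\mathcal A}\|\le28\ell\sqrt N\epsilon$. The vector $b$ is the active part of $\hat K\zeta_{\mathcal A^c}-(p,0)+q$, so $\operatorname{av}\|b\|\le34\ell\sqrt N\epsilon$.

Third, Proposition 1 and (6) bound both $\operatorname{av}\|C\xi\|$ and $\operatorname{av}\|g_{\mathcal S}(x)^+\|$ by $\frac52\epsilon/\sqrt\rho$. For $i\in\mathcal S\cap\mathcal A$, convexity gives $(G^\top\xi)_i\le g_i(x)$. With $|a|=2a^+-a$ we obtain
$$\sum_{i\in\mathcal S\cap\mathcal A}\operatorname{av}|(G^\top\xi)_i|\le\sqrt N\,(5/\sqrt\rho+\ell)\,\epsilon .$$
By (7), replacing $\xi$ with $\xi_{\mathcal A}$ costs at most $2\ell\sqrt N\epsilon$. Thus $\operatorname{av}\|O\xi_{\mathcal A}\|\le11\ell\sqrt{N/\rho}\,\epsilon$. Adding the three estimates finishes the proof. ∎

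To describe the free motion $T\dot y=Ky$, consider the symmetric eigenvalue problem
$$B\psi=\omega T\psi,\qquad \|\psi\|_T=1,\qquad B:=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}. \tag{8}$$
We call $\omega$ a *frequency* and $\psi=(\psi_x,\psi_\mu)$ a *mode*. The following facts are immediate.

- The vector $\varphi:=(\psi_x,-\mathrm i\psi_\mu)$ satisfies $K\varphi=\mathrm i\omega T\varphi$.
- The vector $(\psi_x,-\psi_\mu)$ is a mode with frequency $-\omega$.
- Positive frequencies lie in $[1/(2\chi),\chi]$, and their modes satisfy $\|\psi_x\|_T^2=\|\psi_\mu\|_T^2=\frac12$.

**Theorem 1.** *Let $\alpha,\gamma\in(0,1]$. Suppose that every positive frequency is simple and at distance at least $\gamma$ from zero and from all other frequencies, and that its mode satisfies $\|O\psi_x\|\ge\alpha$. Then every trajectory converges to a solution. Under Assumption 2, the flow has decay time*
$$\tau\le c\,\frac{N^3\ell^{10}\kappa^6}{\rho\,\alpha^4\gamma^2}.$$

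*Proof.* Let $z$ be admissible, let $W\ge1$, and let $\theta$ be a positive integer multiple of $W$. Write $\epsilon_1$ for the bound in Proposition 2. That bound also holds for the average over at least one window $I=[t_0,t_0+W]\subseteq[0,\theta]$.

Let
$$y(t)=\sum_ka_ke^{\mathrm i\omega_k(t-t_0)}\varphi_k$$
be the free motion with $y(t_0)=\zeta_{\mathcal A}(t_0)$, expanded in a $T$-orthonormal basis. Then $\sum_k|a_k|^2\le12D^2$. Free motion preserves $\|\cdot\|_T$, so $\|\zeta_{\mathcal A}-y\|\le W\epsilon_1$ on $I$. Consequently the average of $\|Oy_x\|$ over $I$ is at most $3\ell W\epsilon_1$.

Let $\omega_k\neq0$. The average of $e^{-\mathrm i\omega_k(t-t_0)}y(t)$ over $I$ differs from $a_k\varphi_k$ by at most $2\sqrt{12}D/(\gamma W)$. Applying $O$ to the primal part gives
$$\alpha|a_k|\le3\ell W\epsilon_1+\frac{14\ell D}{\gamma W}.$$
Let $y^0$ be the constant part of $y$. It follows that the average of $\|z-z^\star-y^0\|$ over $I$ is at most
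$$\beta:=\frac{\ell\sqrt N}{\alpha}\Big(5W\epsilon_1+\frac{14D}{\gamma W}\Big).$$
So at some time in $I$, the trajectory is within $2\beta$ of its average $\hat z$ over $I$. Lemma 4, applied from time $t_0$, gives $\|h(\hat z)\|\le13\ell D/\sqrt W$.

Define $\varpi(s):=\max\{\operatorname{dist}(z,\mathcal Z^\star)\mid z\in\mathcal R,\ \|h(z)\|\le s\}$. By (5) and Lemma 4,
$$\operatorname{dist}(z(\theta),\mathcal Z^\star)\le\sqrt2\Big(2\beta+\varpi\big(13\ell D/\sqrt W\big)\Big),\qquad \epsilon\le\varpi\big(9\ell D/\sqrt\theta\big)+D/\sqrt\theta. \tag{9}$$
By compactness, $\varpi(s)\to0$ as $s\to0$. Letting first $\theta\to\infty$ and then $W\to\infty$ shows that the bounded trajectory has a limit point in $\mathcal Z^\star$. By (5) it converges to that point. Every trajectory is admissible for some $R$, which proves the first claim.

Under Assumption 2 we have $\varpi(s)\le\kappa s$, and (9) becomes
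$$\operatorname{dist}(z(\theta),\mathcal Z^\star)\le cD\left(\frac{N\ell^3\kappa W}{\alpha\sqrt{\rho\theta}}+\frac{\ell\sqrt N}{\alpha\gamma W}+\frac{\ell\kappa}{\sqrt W}\right).$$
Take $W=c_1\sqrt N\ell^2\kappa^2/(\alpha\gamma)$, and let $\theta$ be the first multiple of $W$ above $c_2N^2\ell^6\kappa^2W^2/(\rho\alpha^2)$. For large universal constants $c_1,c_2$, the right side is at most $D/2$. Iterating, and using (5) between multiples of $\theta$, gives decay time $\theta$. ∎

## 6. Limit Behavior under Sparse Augmentation

In this section $T_1,\dots,T_N$ are independent and uniform on $[1,2]$. We verify the hypotheses of Theorem 1.

Put $H:=B-\omega T$. For an active node $u$, define $\phi^u(\omega)$ by
$$\phi^u_u=1,\qquad (H\phi^u)_j=0\quad\text{for all }j\ne u .$$
This vector does not depend on $T_u$, and it is well defined for all but finitely many $\omega$. Let $(\omega_k,\psi^k)$ be a complete $T$-orthonormal system for (8).

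The next lemma adapts spectral averaging and Minami's estimate to (8). Its proof is in the appendix and does not use condition (b) of Definition 1.

**Lemma 5.**

*(i) Fix $T_j$ for $j\ne u$. For almost every $T_u$, each mode with $\omega_k>0$ and $\psi^k_u\ne0$ equals $\psi^k_u\,\phi^u(\omega_k)$. For every Borel function $\Phi\ge0$,*
$$\int_1^2\sum_{\omega_k>0}(\psi^k_u)^2\,\Phi(\omega_k)\,dT_u\le\int_0^\infty\Phi(\omega)\frac{d\omega}{\omega}.$$

*(ii) Let $\delta\in(0,1)$. With probability at least $1-\delta/2$, the frequencies satisfy the simplicity and separation hypotheses of Theorem 1 with $\gamma=\delta/(128N^2\chi^3)$.*

The main difficulty is interference. A path from $u$ to $v$ transmits an oscillation, but the rest of the network may cancel it. The following estimate rules out near-cancellation at a cost that does not depend on the size of the network.

**Proposition 3 (Transmission along a path).** *Let $u$ and $v$ be at distance $d<\infty$ in the active graph, and fix $\omega\in[1/(2\chi),\chi]$. Then*
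$$\mathbb E\,|\phi^u_v(\omega)|^{-1/4}\le Q_d:=(7\Delta\chi)^{\Delta(d+1)}.$$

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. For real $a\neq0$ and $a'$,
$$\mathbb E\,|a\,\omega T_j+a'|^{-1/2}\le\sqrt{8/(\omega|a|)}\le4\sqrt{\chi/|a|}.$$
Let $Y$ be a real polynomial that is affine in each of the variables $\omega T_j$, $j\in J$. Suppose that the product of all these variables has coefficient $a\ne0$. Integrating over one variable at a time gives
$$\mathbb E\,|Y|^{-1/2}\le(4\sqrt\chi)^{|J|}\,|a|^{-1/2}. \tag{10}$$
We use (10) conditionally on the other time constants. Note also that all principal minors of $H$ are almost surely nonzero.

*Reduction to a neighborhood of the path.* Let $\mathcal P$ be the node set of a shortest path from $u$ to $v$. Let $\mathcal U$ consist of $\mathcal P$ and its neighbors. Every node of $\mathcal U$ is adjacent to a node of $\mathcal P$, so $k:=|\mathcal U|\le\Delta(d+1)$. Let $\mathcal V$ be the set of nodes outside $\mathcal U$ that are adjacent to $\mathcal U$. Then $|\mathcal V|\le\Delta k$.

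Let $\mathcal W:=\mathcal A\setminus\mathcal U$, and let $\Gamma$ be the $\mathcal V\times\mathcal V$ block of $(H_{\mathcal W\mathcal W})^{-1}$. Eliminating the nodes in $\mathcal W$ leaves the Schur complement
$$\Sigma:=H_{\mathcal U\mathcal U}-B_{\mathcal U\mathcal V}\,\Gamma\,B_{\mathcal V\mathcal U}.$$
Write $\Sigma^{u,v}$ for $\Sigma$ with row $u$ and column $v$ deleted. By Cramer's rule,
$$|\phi_v^u|=|\det\Sigma^{u,v}|\,/\,|\det\Sigma^{u,u}|. \tag{11}$$

*The numerator.* The matrix $\Gamma$ does not depend on $T_j$ for $j\in\mathcal U$. Hence $\det\Sigma^{u,v}$ is affine in each $\omega T_j$ with $j\in\mathcal U\setminus\mathcal P$. Up to sign, the coefficient of the product of these variables is the minor of $\Sigma_{\mathcal P\mathcal P}$ with row $u$ and column $v$ deleted.

No edge joins $\mathcal P$ to $\mathcal V$, so $\Sigma_{\mathcal P\mathcal P}=H_{\mathcal P\mathcal P}$. This matrix is tridiagonal because the path is shortest. The minor is therefore the product of the $d$ edge weights, and its modulus is at least $\chi^{-d}$. By (10),
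$$\mathbb E\,|\det\Sigma^{u,v}|^{-1/2}\le(4\sqrt\chi)^{k-d-1}\chi^{d/2}\le(4\sqrt\chi)^k. \tag{12}$$

*The denominator.* Let $s_1\ge s_2\ge\dots$ be the singular values of $\Gamma$, continued by zeros, and put $\Lambda:=16\Delta^2\chi$. We have $\|H\|\le3\chi$ and $\|B\|\le\chi$. So the $j$-th singular value of $\Sigma^{u,u}$ is at most
$$3\chi+\chi^2s_j\le19\Delta^2\chi^3\max\{1,s_j/\Lambda\}.$$
Since $\Gamma$ is real and symmetric, it follows that
$$|\det\Sigma^{u,u}|\le(19\Delta^2\chi^3)^k\,|\det(I+\mathrm i\Gamma/\Lambda)| .$$

For $J\subseteq\mathcal V$, Jacobi's identity gives
$$\det\Gamma_{JJ}=\det H_{\mathcal W\setminus J,\mathcal W\setminus J}\,/\det H_{\mathcal W\mathcal W}.$$
The denominator of this fraction is affine in each $\omega T_j$, $j\in J$. The coefficient of their product is, up to sign, the numerator. Thus (10) yields $\mathbb E|\det\Gamma_{JJ}|^{1/2}\le(4\sqrt\chi)^{|J|}$. Expanding in principal minors and using subadditivity of the square root,
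$$\mathbb E\,|\det(I+\mathrm i\Gamma/\Lambda)|^{1/2}\le\sum_{J\subseteq\mathcal V}\big(4\sqrt{\chi/\Lambda}\big)^{|J|}=(1+1/\Delta)^{|\mathcal V|}\le e^k .$$
Therefore
$$\mathbb E\,|\det\Sigma^{u,u}|^{1/2}\le(12\Delta\chi^{3/2})^k. \tag{13}$$

By (11)–(13) and the Cauchy–Schwarz inequality, $\mathbb E|\phi^u_v|^{-1/4}\le(48\Delta\chi^2)^{k/2}\le Q_d$. ∎

**Corollary 1.** *With probability at least $1-\delta/2$, every mode $\psi$ of positive frequency satisfies*
$$|\psi_v|\ge\left(\frac{\delta}{4N^2\chi\,Q_{d(u,v)}}\right)^{4}|\psi_u|^9$$
*for all nodes $u,v$ at finite distance $d(u,v)$ in the active graph.*

*Proof.* By Lemma 5(ii), positive frequencies are almost surely simple, so it suffices to treat the modes $\psi^k$. Apply Lemma 5(i) with $\Phi(\omega)=|\phi^u_v(\omega)|^{-1/4}$ on $[1/(2\chi),\chi]$ and $\Phi=0$ elsewhere. Tonelli's theorem and Proposition 3 give
$$\mathbb E\sum_{\omega_k>0,\ \psi^k_u\neq0}|\psi^k_u|^{9/4}|\psi^k_v|^{-1/4}\le Q_{d(u,v)}\log(2\chi^2)\le2\chi\, Q_{d(u,v)}.$$
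Now use Markov's inequality and a union bound over at most $N^2$ pairs. ∎

We can now prove the main result.

**Theorem 2.** *Let Assumption 1 hold, let the damping radius $r$ be finite, and let the time constants be independent and uniform on $[1,2]$. Then, almost surely, every trajectory of the projected saddle flow converges to a solution of (2).*

*If Assumption 2 also holds, then for every $\delta\in(0,1)$ the flow has, with probability at least $1-\delta$, decay time*
$$\tau\le\frac1\rho\left(\frac{2N\ell\kappa\chi}{\delta}\right)^{c}(7\Delta\chi)^{16\Delta(r+1)} .$$

*Proof.* The events in Lemma 5(ii) and Corollary 1 hold together with probability at least $1-\delta$. Assume that they do, and let $\psi$ be a mode with frequency $\omega>0$.

Since $\|\psi_x\|_T^2=\frac12$, some variable $u$ has $\psi_u^2\ge1/(4N)$. This variable is not isolated, because $(B\psi)_u=\omega T_u\psi_u\ne0$. So there is a damper $v$ with $d(u,v)\le r$.

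If $v$ is a variable, then $\|O\psi_x\|\ge|\psi_v|$. If $v$ is a constraint, then
$$\|O\psi_x\|\ge|(A^\top\psi_x)_v|=\omega T_v|\psi_v|\ge|\psi_v|/(2\chi).$$
Hence Theorem 1 applies with
$$\alpha=\frac{(4N)^{-9/2}}{2\chi}\left(\frac{\delta}{4N^2\chi\,Q_r}\right)^4,\qquad\gamma=\frac{\delta}{128N^2\chi^3}.$$
This gives the bound on $\tau$. Almost sure convergence follows by letting $\delta\to0$. ∎

*Remark 2.* Suppose that the active graph is connected, that $\Delta$ and $\chi$ are bounded, and that $\ell,\kappa,1/\rho,1/\delta$ are polynomial in $N$. If the diameter is $O(\log N)$, augmenting any one active constraint gives polynomial decay time.

For arbitrary diameter, $O(N/\log N)$ augmented constraints suffice. To see this, let $s=\lceil\log N\rceil$ and take a maximal set of active constraints at pairwise distances above $2s$. Their balls of radius $s$ are disjoint, so there are at most $\max\{1,N/s\}$ of them. Maximality gives $r\le2s+1$.

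*Remark 3.* For linear programs the condition $r<\infty$ is necessary. Otherwise some component of the active graph has an edge but no damper. At a strictly complementary solution (Goldman and Tucker, 1956), active nodes are interior and inactive nodes have $F_j\ne0$. A small free oscillation in that component is then a periodic trajectory, whatever $T$ is.

Placing dampers requires some knowledge of the active graph. This can be avoided if one scalar signal may be shared by all variables. For a unit vector $w\in\mathbb R^n$, consider
$$T_x\dot x=\big[-\nabla f(x)-\nabla g(x)\mu-w\,(w^\top x-s)\big]^x_{\mathcal X},\qquad T_\mu\dot\mu=[g(x)]^\mu_{\mathbb R^m_{\ge0}},\qquad\dot s=w^\top x-s. \tag{14}$$
This is the unaugmented saddle flow for the cost $f(x)+\frac12(w^\top x-s)^2$ with a new free variable $s$. Its equilibria are the points $(z^\star,w^\top x^\star)$ with $z^\star\in\mathcal Z^\star$, so the optimizers are unchanged. Its decay time refers to this set and to the center $(z^\circ,w^\top x^\circ)$.

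**Theorem 3.** *Let Assumption 1 hold, let $T$ be as in Theorem 2, and let $w$ be uniform on the unit sphere and independent of $T$. Then, almost surely, every trajectory of (14) converges to an equilibrium.*

*Suppose also that Assumption 2 holds for (2) with $\mathcal S=\emptyset$, and let $\chi$ satisfy condition (a) of Definition 1. Then, with probability at least $1-\delta$, the flow (14) has decay time*
$$\tau\le c\,N^{13}\ell^{10}(\kappa\chi/\delta)^6 .$$

*Proof.* The extended problem satisfies (4) with $\rho=1$ and $C=(w^\top,-1)/\sqrt2$, and $\ell$ can be replaced by $3\ell$.

Its residual $\tilde h$ has $s$-component $w^\top x-s$, and therefore $\|h(z)\|\le\sqrt2\|\tilde h\|$. The distance to the extended solution set is at most $2\operatorname{dist}(z,\mathcal Z^\star)+|w^\top x-s|$. So Assumption 2 carries over with constant $4\kappa$.

The node $s$ is active and isolated. The positive frequencies and their modes are therefore those of (2), and they do not depend on $w$. There are at most $N/2$ of them, and each mode has $\|\psi_x\|\ge\frac12$. For a fixed unit vector $v$ we have $\mathbb P(|w^\top v|\le a)\le a\sqrt n$. Hence, with probability at least $1-\delta/2$, all these modes satisfy
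$$\|O\psi_x\|=|w^\top\psi_x|/\sqrt2\ge\alpha:=\delta/(3N^{3/2}).$$
Lemma 5(ii) and Theorem 1 give the decay time. Letting $\delta\to0$ gives almost sure convergence. ∎

## 7. Illustrative Examples

We first show that equal time constants can fail. Consider
$$\text{maximize }\ 2x_1+2x_2+x_3\quad\text{subject to}\quad x_1\le0,\quad x_2\le0,\quad x_1+x_2+x_3\le0,$$
and augment the last constraint, so that $r=1$. For $T=I$ and $0<a<1$, the curve
$$x=a\cos t\,(1,-1,0),\qquad\mu=(1,1,1)+a\sin t\,(1,-1,0)$$
is a periodic trajectory. By Theorem 2, the flow converges exponentially for almost every $T$.

The second example shows that the exponent in Theorem 2 has the right order. Its constraints are partial sums, as in a storage model. The inverse of its Jacobian is a narrow band matrix, and the slowest mode decays along this band.

**Theorem 4.** *Let $\Delta\ge3$ be an integer, let $r\ge1$ be odd, and let $\chi\ge\max\{\Delta,144\}$. There is a linear program with one augmented constraint that has these parameters, together with*
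$$N\le\Delta(r+1),\qquad \rho=1,\qquad R=\frac1{8\Delta},\qquad \ell=2\Delta,\qquad \kappa=\chi,$$
*such that, for all time constants in $[1,2]$, every decay time satisfies*
$$\tau\ge\tfrac14\,\chi^{(\Delta-1)(r+1)/8}.$$

For these programs and $\delta=\frac12$, Theorem 2 gives $\tau\le\chi^{c\Delta(r+1)}$. So the two bounds agree up to the constant in the exponent.

*Proof.* Put $\sigma:=\Delta-1$ and $k:=\sigma(r+1)/2$. The variables are $x_0,\dots,x_k\in\mathbb R$. Set $\tilde x_0:=2x_0/\chi$ and $\tilde x_j:=x_j$ for $j\ge1$. Define $g(x)=Mx$ by
$$g_0:=\tilde x_0,\qquad g_i:=\tilde x_{l\sigma}+\dots+\tilde x_i\quad\text{for } l\sigma<i\le(l+1)\sigma,\quad 0\le l<\tfrac{r+1}2 .$$
Let $f:=-\sum_ig_i$, and augment only $g_k$.

*Parameters.* The matrix $M$ is triangular and invertible. The unique solution is $z^\star=(0,\mathbf 1)$, and all nodes are active. Degrees are at most $\Delta$, so $\|M\|\le\Delta\le\chi$. The variables in $g_k$ are at distance one from the damper, and each earlier block adds two edges. The damping radius is therefore $r$.

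Inverting $M$ gives $x_0=\frac\chi2g_0$ and $x_i=g_i-g_{i-1}$, except that $x_i=g_i-g_{i-1}+g_{i-2}$ when $i=l\sigma+1$ with $l\ge1$. Thus
$$M^{-1}=\tfrac\chi2e_0e_0^\top+E, \tag{15}$$
where $E$ has entries in $\{0,\pm1\}$ and is supported on $0\le i-j\le2$. In particular $\|M^{-1}\|\le\chi/2+3\le\chi-1$, and Definition 1 holds with $\chi$.

The vector field is
$$F=\big(-M^\top(\mu-\mathbf 1+e_kg_k^+),\ Mx\big).$$
It is $2\Delta$-Lipschitz. On $\mathcal R$ we have $\mu+g(x)\ge0$, so $h=F$ there. Finally $\|z-z^\star\|\le(\|M^{-1}\|+1)\|F(z)\|$, which gives $\kappa=\chi$.

*A mode that barely reaches the damper.* Let $\omega$ be the smallest positive frequency and $\psi$ a corresponding mode. By (15), $1/\omega=\|T^{1/2}B^{-1}T^{1/2}\|\ge\chi/2$.

Let $m_i$ be the largest modulus of a primal or dual entry of $\psi$ with index at least $i$. Then $m_{-1}=m_0\le1$. The identity $\psi=\omega B^{-1}T\psi$ and (15) give $m_i\le(12/\chi)\,m_{i-2}$ for $i\ge1$. Since $\chi\ge144$, it follows that $m_k\le\chi^{-k/4}$.

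*A slow trajectory.* The curve
$$y(t):=z^\star+R\,(\psi_x\cos\omega t,\ \psi_\mu\sin\omega t)$$
lies in $\mathcal Z$, solves the unaugmented flow, and has $\|y-z^\star\|_T=R/\sqrt2$. Only the augmentation contributes to its defect, so
$$\|T\dot y-F(y)\|\le\sqrt\Delta\cdot2\omega R\,m_k\le\tfrac R3\,\chi^{-k/4}.$$
Let $z$ be the trajectory with $z(0)=y(0)$. By (1) and (3), $\|z(t)-y(t)\|_T\le\frac{tR}{3}\chi^{-k/4}$. At $t=\chi^{k/4}$ this gives $\|z(t)-z^\star\|_T\ge\frac12\|z(0)-z^\star\|_T$, and hence $\|z(t)-z^\star\|\ge\frac13\|z(0)-z^\star\|$. Definition 3 then forces $2^{t/\tau}\le9$, so $\tau\ge t/4$. ∎

## 8. Conclusion

For smooth convex programs on boxes, a saddle flow with random time constants converges almost surely once every nontrivial component of the active graph contains a damper. Under an error bound, and for $\chi\ge\max\{\Delta,144\}$, the worst-case cost of a damping radius $r\ge1$ is $\chi^{\Theta(\Delta r)}$, up to polynomial factors. One randomly oriented scalar filter removes this exponential cost.

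The polynomial exponents are large and have not been optimized, and $\kappa$ and $\chi$ can themselves be large for a given problem. The lower bound covers time constants in $[1,2]$ only, so tuning over a much wider range might do better. Primal domains other than boxes, and rates that are independent of the network size, remain open.

## Appendix A. Proof of Proposition 1

Expanding $F$ gives
$$P=M_1+M_2+M_3+M_4+\langle\zeta,\eta\rangle-\langle\zeta,F(z^\star)\rangle,$$
where
$$M_1:=\langle\xi,\nabla f(x)-\nabla f(x^\star)\rangle,\qquad M_2:=\rho\sum_{i\in\mathcal S}g_i(x)^+\,\nabla g_i(x)^\top\xi,$$
$$M_3:=\mu^\top\big(g(x^\star)-g(x)+\nabla g(x)^\top\xi\big),\qquad M_4:=\mu^{\star\top}\big(g(x)-g(x^\star)-\nabla g(x^\star)^\top\xi\big).$$
By (4), $M_1\ge\rho\|C\xi\|^2$. Convexity gives $M_3,M_4\ge0$. It also gives $\nabla g_i(x)^\top\xi\ge g_i(x)-g_i(x^\star)\ge g_i(x)$, so $M_2\ge\rho\|g_{\mathcal S}(x)^+\|^2$. Finally, $\eta\in\mathcal N_z$ and $F(z^\star)\in\mathcal N_{z^\star}$ imply $\eta_j\zeta_j\ge0$ and $\langle\zeta,F(z^\star)\rangle\le0$. This proves the first claim.

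For the second, apply Lemma 2 to $f$ in both directions, and to $\mu^\top g$. Together with the Cauchy–Schwarz inequality, this gives
$$\|p\|\le\sqrt{\ell M_1}+\sqrt{2\ell M_3}+\ell\sqrt{M_2}\le2\ell\sqrt P. \qquad ∎$$

## Appendix B. Proof of Lemma 4

Let $z^1\in\mathcal R$ be the solution nearest to $z(0)$. Put $\bar h:=h(\bar z)$ and $z':=\bar z+\bar h/(3\ell)\in\mathcal Z$. The residual is $3\ell$-Lipschitz on $\mathcal R$ and vanishes at $z^1$. Hence $\|z'-\bar z\|\le\|\bar z-z^1\|\le\sqrt2D$. It follows that $z'\in\mathcal R$ and $\|z(0)-z'\|\le4D$.

The projection inequality gives $\langle\bar h,F(\bar z)\rangle\ge\|\bar h\|^2$. Since $F$ is $\ell$-Lipschitz on $\mathcal R$,
$$\langle z'-\bar z,F(z')\rangle\ge\frac{2}{9\ell}\|\bar h\|^2 .$$
On the other hand, (1) and (3) give $\frac d{dt}\frac12\|z-z'\|_T^2\le\langle z-z',F(z')\rangle$. Averaging over $[0,\theta]$ yields $\langle z'-\bar z,F(z')\rangle\le16D^2/\theta$. Thus $\|\bar h\|^2\le72\ell D^2/\theta$. ∎

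## Appendix C. Proof of Lemma 5

(i) Suppose that $\psi$ and $\psi'$ are modes with the same frequency $\omega>0$ for two values $T_u$ and $T_u'$. Symmetry of $B$ gives $\omega(T_u-T_u')\psi_u\psi_u'=0$. So a given $\omega$ has a mode with $\psi_u\ne0$ for at most one value of $T_u$. We may therefore discard the finitely many $\omega$ at which $H$, with row and column $u$ deleted, is singular.

Any other $\omega>0$ is a frequency exactly when
$$T_u=\Theta(\omega):=(B\phi^u(\omega))_u/\omega .$$
In that case it is simple, and its mode is $\pm\phi^u/\|\phi^u\|_T$. Differentiate $(B-\omega T)\phi^u=0$ along $T_u=\Theta(\omega)$ and multiply by $\phi^{u\top}$. This gives $\omega\,\Theta'(\omega)=-\|\phi^u\|_T^2$, that is, $\psi_u^2=1/(\omega|\Theta'(\omega)|)$. The substitution $T_u=\Theta(\omega)$ proves (i). The argument applies to any real symmetric matrix $B$.

(ii) We follow Combes, Germinet and Klein (2009). Let $I\subset[1/(2\chi),\infty)$ be an interval, and let $\nu$ count the frequencies in $I$ with multiplicity. Since $\sum_uT_u(\psi_u^k)^2=1$,
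$$\nu\le2\sum_u\sum_{\omega_k\in I}(\psi^k_u)^2 .$$
Part (i) therefore gives $\mathbb E\,\nu\le4N\chi|I|$.

Let $\nu_u$ be the same count after deleting node $u$. It obeys the same bound and does not depend on $T_u$. Eigenvalue interlacing for $T^{-1/2}BT^{-1/2}$ gives $\nu-1\le\nu_u$. Applying (i) once more,
$$\mathbb E\,\nu(\nu-1)\le2\sum_u\mathbb E\Big[\nu_u\sum_{\omega_k\in I}(\psi^k_u)^2\Big]\le(4N\chi|I|)^2 .$$

Any two positive frequencies at distance at most $\gamma$ lie in one of the intervals
$$\Big[\tfrac1{2\chi}+j\gamma,\ \tfrac1{2\chi}+(j+2)\gamma\Big],\qquad 0\le j\le\chi/\gamma .$$
The probability that such a pair exists is thus at most $\frac{2\chi}{\gamma}\cdot\frac12(8N\chi\gamma)^2=\delta/2$. Separation from zero and from the negative frequencies holds because $\gamma\le1/(2\chi)$. ∎
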